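# The Minimax Regret of Every Environment in Online Distributionally Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online distributionally robust reinforcement learning, an agent collects data under nominal dynamics and is evaluated under the worst dynamics in an uncertainty set. Existing theory gives sufficient conditions for learning, such as a bounded visitation ratio, and lower bounds on specially built instances. We characterize the minimax regret of every tabular environment. We introduce the *steered visitation ratio*, which compares how often the adversary can send a policy to a state with how often the agent can get there by departing slightly from that policy. For every nominal kernel, every $(s,a)$-rectangular uncertainty set and every number of episodes, it determines the minimax regret over unknown rewards, up to logarithms and a polynomial in the number of states and the horizon. The lower bound holds even when the dynamics are known. Under a one-step regularity condition, a single efficient algorithm attains it without knowing the dynamics or the ratio. This yields a necessary and sufficient condition for efficient learning. For total variation sets, the leading terms also match in the numbers of states and actions.

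## 1 Introduction

Off-dynamics reinforcement learning (RL) trains a policy under one transition law and deploys it under another. A standard model is the robust Markov decision process (RMDP) (Iyengar, 2005; Nilim and El Ghaoui, 2005). In its online version the agent sees only nominal trajectories, so states that matter at deployment may be rare in its data. He et al. (2025) call this the *information deficit* and ask when efficient learning is possible despite it.

Their answer is a sufficient condition. Let $C_{vr}$ be the largest ratio between a policy's worst-case and nominal probabilities of visiting a state. Their algorithm ORBIT has regret of order $\sqrt{C_{vr}K}$ in $K$ episodes, and they prove a lower bound of that order on a three-state family.

This leaves the difficulty of other environments undetermined. When a policy misses an important state, the agent can depart from it to collect the missing data, at a cost in regret. That cost depends on where the departure occurs, because the adversary can exploit it at any state it can reach. We study the following question:

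> *How much regret does a given environment force, and can one algorithm attain that amount in every environment?*

Our contributions are as follows.

- **A characterization.** The steered visitation ratio $C(\epsilon)$ defines a critical accuracy $\epsilon_K$. In every environment, the minimax regret lies between $K\epsilon_K/(128\sqrt H)$ and $\widetilde{\mathcal O}(S^4H^6)K\epsilon_K$.
- **One algorithm for all environments.** STEER attains this rate with unknown dynamics, up to a one-step regularity constant. It covers the three constrained settings of He et al. (2025): total variation (TV), $\chi^2$ and Kullback–Leibler (KL).
- **The condition for efficient learning.** Efficient learning is possible exactly when each state that the adversary can reach is also reached, with polynomially related probability, by *some* policy under the nominal dynamics.
- **Sharp bounds for TV sets.** The gap in the leading term shrinks to $\widetilde{\mathcal O}(H^{7/2}/\rho)$, where $\rho$ is the radius. When all states are reachable but some policy misses one, the rate is $(A\tau)^{1/3}K^{2/3}$ for a fractional covering number $\tau$. Optimism alone can have nearly linear regret there.

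**Notations.** $\Delta(\mathcal X)$ is the set of distributions on $\mathcal X$. We write $pv=\sum_xp(x)v(x)$ and $\mathrm{Hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. The notation $\widetilde{\mathcal O}$ hides constants and logarithms of $S,A,H,K$.

## 2 Related Work

**Online RMDPs.** The closest work is He et al. (2025). Lu et al. (2024) construct TV instances with linear regret and give a near-optimal algorithm under a vanishing minimal value condition. Liu and Xu (2024) assume a fail-state. Ghosh et al. (2025a) study $\chi^2$ and KL sets without coverage conditions (see Example 5.10), and Ghosh et al. (2025b) use a robust Bellman–Eluder dimension. Latham and Moharrami (2026) treat average rewards under support conditions. These algorithms execute an optimistic policy. To our knowledge, no earlier lower bound for online RMDPs applies to an arbitrary given environment.

**Partial monitoring and feedback graphs.** The rates $\sqrt K$, $K^{2/3}$ and $K$ are familiar from partial monitoring (Bartók et al., 2014) and feedback graphs (Alon et al., 2015). Our $\tau$ is analogous to the fractional weak domination number (Chen et al., 2021), and Kocák and Carpentier (2023) study the regret of each graph at finite horizons. Trading regret against information underlies information-directed sampling (Russo and Van Roy, 2014) and the decision-estimation coefficient (Foster et al., 2021). In our problem, the observation structure and the cost of exploring both depend on unknown dynamics.

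**Exploration.** We borrow inverse-count exploration rewards from Ménard et al. (2021) and action elimination from Even-Dar et al. (2006). The covering step of our TV algorithm adapts CovGame (Al-Marjani et al., 2023). The testing step of our lower bound follows Auer et al. (2002).

## 3 Preliminaries

**Constrained robust MDP.** We include the time step in the state. Thus $\mathcal S$ is a disjoint union of layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, each of size at most $S$, and $N=|\mathcal S|\le SH$. There are $A\ge2$ actions.

For $s\in\mathcal S_h$ with $h<H$, the nominal transition is $P^o_{s,a}\in\Delta(\mathcal S_{h+1})$. A known map assigns to each $p\in\Delta(\mathcal S_{h+1})$ a nonempty compact set $\mathcal U_{s,a}(p)\subseteq\Delta(\mathcal S_{h+1})$. We require $P^o_{s,a}\in\mathcal U_{s,a}(P^o_{s,a})$, and write $\mathcal U(P^o)$ for the product of the sets $\mathcal U_{s,a}(P^o_{s,a})$. We call $\mathcal E=(P^o,\mathcal U)$ the *environment*.

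A *reward model* gives each pair $(s,a)$ a distribution on $[0,1]$, with mean $r(s,a)$, from which rewards are drawn independently. Policies are Markov and may be randomized. The deterministic ones form $\Pi_{\rm det}$. The robust value is
$$V^\pi(s_1)=\min_{P\in\mathcal U(P^o)}\mathbb E_{\pi,P}\sum_{h=1}^Hr(s_h,a_h).$$
Let $\sigma_{s,a}(v)=\min_{p\in\mathcal U_{s,a}(P^o_{s,a})}pv$, taken to be zero in the last layer. The robust Bellman equations (Iyengar, 2005) are $Q^*(s,a)=r(s,a)+\sigma_{s,a}(V^*)$ and $V^*(s)=\max_aQ^*(s,a)$, with the analogous equations for a fixed policy.

**Learning goal.** In episode $k$ the agent executes a policy $\pi^k$ under $P^o$ and observes the trajectory and its rewards. Define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V^*(s_1)-V^{\pi^k}(s_1)\big],\qquad R_K^*(\mathcal E)=\inf_{\text{learners}}\ \sup_{\text{reward models}}\mathbb E[\mathrm{Regret}(K)].$$
The learner in this infimum may know $\mathcal E$ and $K$. The supremum is needed because any single RMDP is solved by a learner that always plays its optimal policy.

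The next assumption is used only to learn with unknown $P^o$. It concerns the estimation of one transition and places no condition on which states are visited.

**Assumption 3.1 (One-step regularity).** There is a known $\kappa\ge1$ such that, for all $(s,a)$, all $p\ll P^o_{s,a}$ and all $v$ with values in $[0,1]$,
$$\Big|\min_{p'\in\mathcal U_{s,a}(p)}p'v-\sigma_{s,a}(v)\Big|\le\kappa\,\mathrm{Hel}(p,P^o_{s,a}).$$

**Proposition 3.2.** For balls of radius $\rho$, Assumption 3.1 holds with $\kappa=1$ for TV, $\kappa=2\sqrt{1+\rho}$ for $\chi^2$, and $\kappa=4/\sqrt{C_{MP}}$ for KL. Here $C_{MP}$ is a lower bound on the positive entries of $P^o$, as assumed for KL by He et al. (2025).

As in Lu et al. (2024), a TV ball may put mass outside the nominal support.

## 4 Steered Exploration (STEER)

Set
$$\ell=\ln(4NAHK),\qquad L=(S+2)\ell,\qquad B=\kappa\sqrt L.$$
At the start of an episode, let $n(s,a)$ be the visit count and let $w(s,a)=\max\{n(s,a),1\}^{-1/2}$. Let $\widehat r$ and $\widehat P$ be the empirical rewards and transitions, set to zero and uniform at unvisited pairs. For $g\ge0$ on state-action pairs, define
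$$J^\nu(g)=\mathbb E_{\nu,P^o}\sum_hg(s_h,a_h),\qquad W^\nu(g)=\max_{P\in\mathcal U(P^o)}\mathbb E_{\nu,P}\sum_hg(s_h,a_h).$$
The quantities $\widehat J,\widehat W,\widehat\sigma$ use $\widehat P$ in place of $P^o$.

**Algorithm 1 (STEER).** In each episode:

1. Compute, backward over the layers $h$,
$$\widehat Q(s,a)=\min\{\widehat r(s,a)+\widehat\sigma_{s,a}(\widehat V)+HBw(s,a),\ H-h+1\},\qquad\widehat V(s)=\max_a\widehat Q(s,a).$$
Let $\pi\in\Pi_{\rm det}$ be greedy for $\widehat Q$.
2. Set $\xi=B\widehat W^\pi(w)$, and $\widehat q(s)=\widehat W^\pi(\mathbf 1_s)$ for every state $s$.
3. For each $\theta\in\{0\}\cup\{\widehat q(s):s\in\mathcal S\}$, let $\nu_\theta$ maximize $\widehat J^\nu(w^2)$ over deterministic policies that agree with $\pi$ wherever $\widehat q>\theta$. Set $\gamma_\theta=\xi/(N(\xi+\theta))$.
4. Choose $\theta$ maximizing $\gamma_\theta\widehat J^{\nu_\theta}(w^2)$. Execute $\nu_\theta$ with probability $\gamma_\theta$, and $\pi$ otherwise.

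### 4.1 Algorithm Interpretation

Step 1 is optimistic robust value iteration, as in ORBIT. Step 2 estimates the uncertainty $\xi$ about $\pi$ and how easily the adversary can reach each state. Step 3 changes $\pi$ only where that probability is at most $\theta$, so as to gather the most information under the *nominal* dynamics. The probabilities $\gamma_\theta$ give all candidates the same regret budget, and Step 4 picks the most informative one.

An episode requires $\mathcal O(N)$ robust or ordinary dynamic programs.

### 4.2 STEER under Total Variation Sets

A TV adversary can reach every state, so the agent must learn at all states at once. The following variant does this in parallel. It keeps active action sets $\mathcal A(s)$, initially full, and counters $m(s,a)$, initially zero. Write $m(s)=\sum_am(s,a)$.

**Algorithm 2 (STEER-TV).** In each episode:

1. Set $t=\lfloor\min_sm(s)/A\rfloor$, $\xi=H^2\sqrt{\ell/t}$ (infinite if $t=0$), and $\gamma=\min\{1/2,\xi\}$.
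2. Compute $\widehat Q(s,a)=\widehat r(s,a)+\widehat\sigma_{s,a}(\widehat V)$ and $\widehat V(s)=\max_{a\in\mathcal A(s)}\widehat Q(s,a)$. Delete from $\mathcal A(s)$ every action with $\widehat Q(s,a)<\widehat V(s)-2\xi$. Let $\pi(s)$ be a remaining action with the smallest $m(s,a)$.
3. Let $u\in\Delta(\mathcal S)$ be proportional to $2^{-m(s)}$, and let $g(s,a)=u(s)\mathbf 1\{a=\pi(s)\}$. Let $\nu\in\Pi_{\rm det}$ maximize $\widehat J^\nu(g+2HLw^2)$.
4. Execute $\nu$ with probability $\gamma$, and $\pi$ otherwise. Increment $m(s,\pi(s))$ for each pair $(s,\pi(s))$ on the trajectory.

## 5 Theoretical Results

### 5.1 The Steered Visitation Ratio

**Definition 5.1 (Exposure and departure).** Let $d^\nu(s)$ be the probability that a policy $\nu$ visits $s$ under $P^o$, and let $\bar d(s)=\max_\nu d^\nu(s)$. For $\pi\in\Pi_{\rm det}$, define
$$\bar q^\pi(s)=\max_{P\in\mathcal U(P^o)}\mathbb P_{\pi,P}(s\text{ is visited}),\qquad D(\pi,\nu)=\max_{P\in\mathcal U(P^o)}\mathbb P_{\nu,P}\big(a_h\ne\pi(s_h)\text{ for some }h\big).$$
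A *mixture* $\mu$ is a distribution over policies. We define $d^\mu$ and $D(\pi,\mu)$ by averaging over $\nu\sim\mu$.

**Definition 5.2 (Steered visitation ratio).** For $\epsilon\in(0,1]$, let
$$C(\epsilon)=\max_{\pi\in\Pi_{\rm det}}\ \min_{\mu:\,D(\pi,\mu)\le\epsilon}\ \max_{s:\,\bar q^\pi(s)\ge\epsilon}\ \frac{\bar q^\pi(s)^2}{d^\mu(s)}.$$
The *critical accuracy* is
$$\epsilon_K=\sup\{\epsilon\in(0,1]:K\epsilon^2\le A\,C(\epsilon)\}.$$

The minimum is attained, since the achievable vectors $(D(\pi,\mu),d^\mu)$ form a compact set. The function $C$ is nonincreasing and may be infinite. Taking $s=s_1$ shows that $C\ge1$.

The definition differs from $C_{vr}$ in three main ways. It ignores states with exposure below $\epsilon$. It squares the numerator, because a state with exposure $\bar q$ needs to be learned only to accuracy $\epsilon/\bar q$. Finally, it lets the data come from any mixture within distance $\epsilon$ of $\pi$.

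**Proposition 5.3.** With each maximum taken over the pairs $(\pi,s)$ such that $\bar q^\pi(s)\ge\epsilon$,
$$\max\frac{\bar q^\pi(s)^2}{\min\{d^\pi(s)+\epsilon,\ \bar d(s)\}}\ \le\ C(\epsilon)\ \le\ \min\Big\{\max\frac{\bar q^\pi(s)^2}{d^\pi(s)},\ \ \frac N\epsilon\max\frac{\bar q^\pi(s)^2}{\bar d(s)}\Big\}.$$
Moreover, $C(\epsilon)$ is at most the supremum of $C_{vr}$ over reward models.

### 5.2 Regret Bound for General Uncertainty Sets

**Theorem 5.4 (Regret upper bound).** Let $\Gamma=100\kappa^2H^4N^2L^2\sqrt\ell=\widetilde{\mathcal O}(\kappa^2S^4H^6)$. Under Assumption 3.1, for every reward model and every $\epsilon\in(0,1]$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}(K)]\le\Gamma\Big(K\epsilon+\sqrt{A\,C(\epsilon)K}\Big).$$
In particular, $\mathbb E[\mathrm{Regret}(K)]\le2\Gamma K\epsilon_K$.

**Theorem 5.5 (Regret lower bound).** For every environment and every $K$,
$$R_K^*(\mathcal E)\ge\frac{K\epsilon_K}{128\sqrt H}.$$

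**Corollary 5.6 (Characterization).** For every environment and every $K$, without Assumption 3.1,
$$\frac{K\epsilon_K}{128\sqrt H}\le R_K^*(\mathcal E)\le\widetilde{\mathcal O}(S^4H^6)\,K\epsilon_K.$$
Under Assumption 3.1, Algorithm 1 has expected regret at most $256\sqrt H\,\Gamma\,R_K^*(\mathcal E)$.

**Remark 5.7.** The gap in the characterization involves no visitation probability, although such probabilities can be arbitrarily small at fixed $S,A,H$. We have not optimized the polynomial. Some power of $S$ is necessary in general: without uncertainty $C\equiv1$, whereas $S$ parallel bandits force regret of order $\sqrt{SAK}$.

Call a family of environments *efficiently learnable* if there are constants $a,\alpha>0$ and a learner whose expected regret is at most $(SAH)^aK^{1-\alpha}$ for every environment in the family, every reward model and every $K$.

**Corollary 5.8 (Efficient learnability).** Suppose a family satisfies Assumption 3.1 with $\kappa$ polynomial in $SAH$. It is efficiently learnable if and only if there is a constant $c>0$ such that, throughout the family,
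$$\bar d(s)\ge\Big(\frac{\bar q^\pi(s)}{SAH}\Big)^c\qquad\text{for all }\pi\in\Pi_{\rm det}\text{ and }s\in\mathcal S.$$
In that case Algorithm 1 is such a learner.

**Corollary 5.9 (Rates).** Fix an environment and let $K\to\infty$.

1. If $\bar q^\pi(s)>0$ always implies $d^\pi(s)>0$, then $R_K^*=\widetilde\Theta(\sqrt K)$.
2. If $\bar q^\pi(s)>0=\bar d(s)$ for some $\pi$ and $s$, then $R_K^*=\Theta(K)$.
3. In all other cases, $R_K^*=\widetilde\Theta(K^{2/3})$.

**Example 5.10.** Take $\chi^2$ balls of radius 1. The initial state is "on", and each later layer has an "on" and an "off" state. From "on", every action leads to either with probability $1/2$. From "off", the process stays off.

The last "on" state has $\bar q^\pi=1$ and $\bar d=2^{1-H}$. Hence $\epsilon_K=1$ for all $K\le2^{H-1}A$. So a coverage-free bound polynomial in $H$, as stated for $\chi^2$ sets by Ghosh et al. (2025a), cannot hold when rewards are unknown.

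Now add an action that stays "on" with probability 1. Some rewards still have $C_{vr}\ge2^{H-1}$. However, $C(\epsilon)\le2N/\epsilon$, so STEER has regret $\widetilde{\mathcal O}(\mathrm{poly}(H)A^{1/3}K^{2/3})$.

### 5.3 Regret Bound for Total Variation Sets

In this subsection the uncertainty sets are TV balls of radius $\rho\in(0,1]$.

**Theorem 5.11 (TV regret upper bound).** For every environment, every reward model and every $\epsilon\in(0,1]$, Algorithm 2 satisfies
$$\mathbb E[\mathrm{Regret}(K)]\le\frac{5H^3}{\rho}\Big(K\epsilon+17\sqrt{\ell A\,C(\epsilon)K}\Big)+\widetilde{\mathcal O}\Big(\frac{S^3AH^5C(\epsilon)}{\rho^2}\Big).$$
Consequently, whenever $\epsilon_K\le\rho/(S^3H^2)$, its expected regret is $\widetilde{\mathcal O}(H^{7/2}/\rho)\,R_K^*(\mathcal E)$.

Thus, for fixed $H$ and $\rho$ and beyond this threshold, one algorithm is minimax optimal in each environment up to logarithms. To make the rate explicit, define
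$$d_{\min}=\min_{\pi\in\Pi_{\rm det},\,s}d^\pi(s),\qquad\tau=\max_{\pi\in\Pi_{\rm det}}\ \min_{\text{mixtures }\lambda}\ \max_{s:\,d^\pi(s)=0}\frac1{d^\lambda(s)},$$
where an empty maximum is zero. For the worst policy, $\tau$ is the number of episodes needed to visit, once in expectation, every state that the policy misses.

**Corollary 5.12 (TV rates).** Suppose every state has $\bar d(s)>0$. For all sufficiently large $K$, both $R_K^*(\mathcal E)$ and the worst-case expected regret of Algorithm 2 equal
$$\sqrt{AK/d_{\min}}\quad\text{if }d_{\min}>0,\qquad\qquad(A\tau)^{1/3}K^{2/3}\quad\text{if }d_{\min}=0,$$
up to logarithms and a polynomial in $H/\rho$. If instead some state has $\bar d(s)=0$, then $R_K^*\ge\rho K/(128\sqrt H)$ for every $K$.

The quantity $C_{vr}$ depends on the reward, and can be small for particular rewards in a hard environment. Our upper bounds do not recover the guarantee of He et al. (2025) for those rewards. The next result shows that no minimax-optimal learner can.

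**Proposition 5.13 (The cost of optimism).** There is an environment with $S=A=H=2$, $\rho=1/2$ and $R_K^*=\widetilde\Theta(K^{2/3})$ in which the following hold.

1. If a learner has expected regret at most $m\ge1$ whenever $C_{vr}\le2$, then it has expected regret at least $K/(128\sqrt m)$ for some reward model. Thus a $\widetilde{\mathcal O}(\sqrt{C_{vr}K})$ guarantee forces worst-case regret $\widetilde\Omega(K^{3/4})$.
2. ORBIT with confidence parameter $\delta$ has worst-case expected regret $\Omega(K/\sqrt{\log(K/\delta)})$.

## 6 Conclusion

The steered visitation ratio determines the minimax regret of every tabular environment with $(s,a)$-rectangular uncertainty, up to polynomial factors. The information deficit is governed by the states the adversary can reach and by the regret the agent must pay to reach them too. Our results concern constrained RMDPs and Markov policies. Regularized RMDPs, history-dependent policies, and the sharp dependence on $S$ beyond TV sets are not treated here.

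## A Proofs of Propositions 3.2 and 5.3

### A.1 Proof of Proposition 3.2

**TV.** For $v$ with values in $[0,M]$ and minimum $v_{\min}$,
$$\min_{p':\,\mathrm{TV}(p',p)\le\rho}p'v=v_{\min}+\int_{v_{\min}}^M\big(p(v>x)-\rho\big)_+\,dx.\tag{1}$$
Indeed, every feasible $p'$ has $p'(v>x)\ge(p(v>x)-\rho)_+$. Moving the highest-valued $\rho$ units of mass to a minimizer of $v$ attains equality for all $x\ge v_{\min}$. For $M=1$, the right side of (1) is 1-Lipschitz in $p$ for the TV distance, and $\mathrm{TV}\le\mathrm{Hel}$.

**$\chi^2$ and KL.** Let $p\ne p'$ be two centers and let $f\in\mathcal U_{s,a}(p)$, so that $f\ll p$. Let $T$ be the Markov kernel that keeps $x$ with probability $\min\{1,p'(x)/p(x)\}$ and otherwise redraws it from the normalization of $(p'-p)_+$. Then $pT=p'$, so the data-processing inequality gives $fT\in\mathcal U_{s,a}(p')$. Summing over the support of $p$,
$$\mathrm{TV}(f,fT)\le\sum_xf(x)\Big(1-\frac{p'(x)}{p(x)}\Big)_+\le2\sum_xf(x)\frac{|\sqrt{p(x)}-\sqrt{p'(x)}|}{\sqrt{p(x)}}\le2\,\mathrm{Hel}(p,p')\Big(\sum_x\frac{f(x)^2}{p(x)}\Big)^{1/2}.$$
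Taking $f$ to minimize $fv$ shows that the robust expectation at $p'$ exceeds that at $p$ by at most this amount. The same holds with the centers exchanged.

For $\chi^2$, the last sum is at most $1+\rho$, which gives the claim.

For KL, let $p\ll P^o_{s,a}$. If $\mathrm{Hel}(p,P^o_{s,a})\ge\sqrt{C_{MP}}/2$, the claim is trivial. Otherwise every positive entry of either center is at least $C_{MP}/4$, and the last sum is at most $4/C_{MP}$. ∎

### A.2 Proof of Proposition 5.3

**Lemma A.1 (Departures).** Let $\pi\in\Pi_{\rm det}$, let $\nu$ be any policy, and put $\eta(s)=1-\nu(\pi(s)\mid s)$. Then:

(a) $\max_s\bar q^\pi(s)\eta(s)\le D(\pi,\nu)\le\sum_s\bar q^\pi(s)\eta(s)$.

(b) $V^\pi(s_1)-V^\nu(s_1)\le HD(\pi,\nu)$, and $d^\nu(s)\le d^\pi(s)+D(\pi,\nu)$ for every $s$.

*Proof.* Under a fixed kernel $P$, couple the two trajectories until $\nu$ first departs from $\pi$. A departure occurs with probability $\mathbb E_{\pi,P}[1-\prod_h(1-\eta(s_h))]$. The bracket lies between $\max_h\eta(s_h)$ and $\sum_h\eta(s_h)$, and maximizing over $P$ gives (a). Without a departure the trajectories coincide. Applying this to a worst-case kernel of $\nu$, and then to $P^o$, gives (b). ∎

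The lower bound in Proposition 5.3 follows from Lemma A.1(b) and $d^\mu\le\bar d$. For the first upper bound, take $\mu=\pi$. For the second, give $\pi$ weight $1-\epsilon$ and, for each $s$, give weight $\epsilon/N$ to a policy attaining $\bar d(s)$.

Finally, for the reward $r=1-\mathbf 1_s$, a worst-case kernel of $\pi$ visits $s$ with probability $\bar q^\pi(s)$. For this reward, $C_{vr}\ge\bar q^\pi(s)/d^\pi(s)\ge\bar q^\pi(s)^2/d^\pi(s)$. ∎

## B Proof of Theorem 5.4

Let $\mathbb E_k$ denote expectation given the history before episode $k$, so that it averages over the algorithm's coin and the trajectory. Let $Y_k=\sum_hw(s_h^k,a_h^k)^2$, with $w$ computed at the start of episode $k$. Summing a harmonic series for each pair gives
$$\sum_{k=1}^KY_k\le NA(2+\ln K)\le NA\ell.\tag{2}$$

Let $\mathcal G$ be the event that, in all episodes and at all pairs,
$$|\widehat r-r|\le\sqrt\ell\,w,\qquad\mathrm{Hel}(\widehat P,P^o)\le\sqrt L\,w.$$
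These bounds hold trivially at unvisited pairs. Lemma F.1 and a union bound over pairs and sample sizes give $\mathbb P(\mathcal G^c)\le3NAKe^{-2\ell}\le e^{-\ell}$.

Write $\sigma^+$ and $\widehat\sigma^+$ for the one-step operators with a maximum in place of the minimum. On $\mathcal G$, every $v$ with values in $[0,M]$ satisfies
$$|\widehat\sigma(v)-\sigma(v)|\le MBw,\qquad|\widehat\sigma^+(v)-\sigma^+(v)|\le MBw.\tag{3}$$
At visited pairs, this is Assumption 3.1 applied to $v/M$ and $1-v/M$. At unvisited pairs it follows from $Bw\ge1$.

**Lemma B.1 (Simulation).** Suppose $\mathcal G$ holds and $\nu\in\Pi_{\rm det}$. Let $g\ge0$ have sum at most $M$ along every sequence containing one pair from each layer. Then:

(a) $|\widehat W^\nu(g)-W^\nu(g)|\le MB\min\{W^\nu(w),\widehat W^\nu(w)\}$.

(b) $J^\nu(g)\le3\widehat J^\nu(g+2HMLw^2)$.

(c) $J^\nu(w^2)\le G\widehat J^\nu(w^2)$, where $G=9H^2L$.

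Parts (b) and (c) also hold with $J$ and $\widehat J$ exchanged.

*Proof.* (a) Let $v$ and $\widehat v$ be the value functions of the two maximizations. Both take values in $[0,M]$. At the pair $(s,\nu(s))$, inequality (3) gives
$$|\widehat v-v|(s)\le|\widehat\sigma^+(\widehat v)-\widehat\sigma^+(v)|+|\widehat\sigma^+(v)-\sigma^+(v)|\le\widehat\sigma^+(|\widehat v-v|)+MBw.$$
Backward induction gives the bound $MB\widehat W^\nu(w)$. Splitting through $\sigma^+(\widehat v)$ instead gives $MBW^\nu(w)$.

(b) For $v$ with values in $[0,M]$, the Euclidean triangle inequality gives $\sqrt{pv}\le\sqrt{p'v}+\sqrt M\,\mathrm{Hel}(p,p')$. Hence
$$pv\le(1+1/H)\,p'v+2HM\,\mathrm{Hel}(p,p')^2.$$
Apply this at each layer to the value function of $J^\nu(g)$, and use $(1+1/H)^H\le3$. The argument is symmetric in the two kernels.

(c) Apply (b) with $g=w^2$ and $M=H$. ∎

**Lemma B.2 (Regret of one episode).** On $\mathcal G$, we have $\mathbb E_k[V^*(s_1)-V^{\pi^k}(s_1)]\le3H\xi$.

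*Proof.* By (3), $|\widehat r+\widehat\sigma(v)-r-\sigma(v)|\le HBw$ whenever $v$ has values in $[0,H-1]$. Taking $v=V^*$ and using backward induction gives $\widehat V\ge V^*$. Taking $v=V^\pi$ gives, at $(s,\pi(s))$,
$$(\widehat V-V^\pi)(s)\le2HBw+\widehat\sigma(\widehat V)-\widehat\sigma(V^\pi)\le2HBw+\widehat\sigma^+(\widehat V-V^\pi).$$
Thus $V^*(s_1)-V^\pi(s_1)\le2HB\widehat W^\pi(w)=2H\xi$.

Lemma B.1(a) with $g=\mathbf 1_s$ gives
$$|\widehat q(s)-\bar q^\pi(s)|\le\xi\quad\text{for every }s.\tag{4}$$
So $\nu_\theta$ differs from $\pi$ only at states with $\bar q^\pi\le\theta+\xi$. By Lemma A.1, executing it with probability $\gamma_\theta$ adds at most $\gamma_\theta HN(\theta+\xi)=H\xi$ to the expected regret. ∎

The next lemma shows that whenever $\xi$ is large, the episode gathers information.

**Lemma B.3 (Information in one episode).** Fix $\epsilon$ with $C=C(\epsilon)<\infty$, and let $\Lambda=2HB^2N$. On $\mathcal G$,
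$$\xi\le\Lambda\epsilon+\Lambda G\sqrt{3NC\,\mathbb E_k[Y_k]}.$$

*Proof.* Let $s$ maximize $\bar q^\pi(s)w(s,\pi(s))$, and call the maximum $z$. Lemma B.1(a) with $g=w$ and $M=H$ gives
$$\xi\le B(1+HB)W^\pi(w)\le\Lambda z.$$
We may assume $\xi>\Lambda\epsilon$. Then $\bar q^\pi(s)\ge z\ge\epsilon$ and $N\epsilon\le\xi$.

Definition 5.2 provides a mixture $\mu$ with $D(\pi,\mu)\le\epsilon$ and $d^\mu(s)\ge\bar q^\pi(s)^2/C$. Draw a policy from $\mu$, and then draw its action at every state independently. This produces a random deterministic policy $\nu'$. No state can be visited twice, so $\mathbb E\,d^{\nu'}(s)=d^\mu(s)$.

Let $c(\nu')$ be the largest $\bar q^\pi(y)$ over states with $\nu'(y)\ne\pi(y)$, or zero if there are none. Bounding this maximum by a sum, and applying the first inequality of Lemma A.1(a) to each term, gives $\mathbb E\,c(\nu')\le N\epsilon\le\xi$. Some realization therefore satisfies
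$$\frac{d^{\nu'}(s)}{2\xi+c(\nu')}\ge\frac{\bar q^\pi(s)^2}{3\xi C}.\tag{5}$$
Reset $\nu'(s)$ to $\pi(s)$. This leaves $d^{\nu'}(s)$ unchanged and does not increase $c(\nu')$, so (5) still holds.

Let $\theta'$ be the largest $\widehat q(y)$ over states with $\nu'(y)\ne\pi(y)$, or zero if there are none. The algorithm considers $\theta'$, and $\nu'$ is feasible for it. By (4), $\theta'\le c(\nu')+\xi$. For the chosen $\theta$, Lemma B.1(c) and (5) now give
$$G^2\gamma_\theta J^{\nu_\theta}(w^2)\ \ge\ G\gamma_\theta\widehat J^{\nu_\theta}(w^2)\ \ge\ G\gamma_{\theta'}\widehat J^{\nu'}(w^2)\ \ge\ \gamma_{\theta'}J^{\nu'}(w^2)\ \ge\ \frac{\xi\,d^{\nu'}(s)\,w(s,\pi(s))^2}{N(2\xi+c(\nu'))}\ \ge\ \frac{z^2}{3NC}.$$
The lemma follows from $\mathbb E_k[Y_k]\ge\gamma_\theta J^{\nu_\theta}(w^2)$ and $\xi\le\Lambda z$. ∎

*Proof of Theorem 5.4.* We may assume $C(\epsilon)<\infty$. The event $\mathcal G^c$ contributes at most $HKe^{-\ell}\le1$ to the expected regret. Lemmas B.2 and B.3, the Cauchy–Schwarz inequality and (2) give
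$$\mathbb E[\mathrm{Regret}(K)]\le1+3H\Lambda\Big(K\epsilon+GN\sqrt{3\ell A\,C(\epsilon)K}\Big)\le\Gamma\Big(K\epsilon+\sqrt{A\,C(\epsilon)K}\Big).$$
If $\epsilon_K<1$, every $\epsilon\in(\epsilon_K,1]$ has $A\,C(\epsilon)<K\epsilon^2$. Letting $\epsilon\downarrow\epsilon_K$ gives the bound $2\Gamma K\epsilon_K$. If $\epsilon_K=1$, use $\mathrm{Regret}(K)\le HK$. ∎

## C Proof of Theorem 5.11

**Lemma C.1 (Covering).** For TV balls, let $\epsilon\le\rho$ and $\pi\in\Pi_{\rm det}$. There is a mixture $\lambda$ such that
$$d^\pi(s)+\frac{H\epsilon}{\rho}\,d^\lambda(s)\ge\frac{\rho^2}{C(\epsilon)}\quad\text{for every }s.$$

*Proof.* The adversary can replace every transition into the layer of $s$ by $(1-\rho)P^o+\rho\delta_s$. Hence $\bar q^\pi(s)\ge\rho\ge\epsilon$ for every $s$. The minimizing $\mu$ in Definition 5.2 therefore has $d^\mu\ge\rho^2/C(\epsilon)$ everywhere.

For a policy $\nu$, let $\bar\eta=\max_s(1-\nu(\pi(s)\mid s))$. Lemma A.1(a) gives $\bar\eta\le D(\pi,\nu)/\rho$. At every state, we can write $\nu=(1-\bar\eta)\pi+\bar\eta\nu'$ for some policy $\nu'$. Executing $\nu$ is then equivalent to tossing one independent coin per layer, before the episode, to choose between $\pi$ and $\nu'$. Some coin selects $\nu'$ with probability at most $H\bar\eta$.

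Averaging over $\nu\sim\mu$ shows that $d^\mu$ is the visitation measure of a mixture with weight at most $H\epsilon/\rho$ outside $\pi$. Let $\lambda$ be that part, normalized, or any mixture if its weight is zero. ∎

Fix $\epsilon$ with $C=C(\epsilon)<\infty$. A subscript $k$ marks the quantities of Algorithm 2 in episode $k$. Let $X_k=\sum_hg_k(s_h^k,a_h^k)\in[0,1]$. The event $\mathcal G$, inequality (2) and Lemma B.1 apply to this algorithm as well.

**Step 1: Concentration.** We work on $\mathcal G$ intersected with three further events. The first is that, in all episodes and at all pairs,
$$|\widehat r+\widehat\sigma(V^*)-Q^*|\le H\sqrt\ell\,w.\tag{6}$$
This follows from $\mathcal G$, formula (1), and Lemma F.1(c) applied to the fixed function $V^*$, with a union bound. The other two are that, for all $k$,
$$\sum_{j<k}\mathbb E_j[X_j]\le2\sum_{j<k}X_j+2\ell,\qquad\sum_{j<k}\mathbb E_j[Y_j]\le2NA\ell+2H\ell\le3NA\ell.\tag{7}$$
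These follow from Lemma F.2, applied to $X_j$ and $Y_j/H$, and from (2). The total failure probability is at most $4e^{-\ell}\le1/(HK)$.

**Step 2: Regret of one episode.** An action's counter increases only when it is smallest among the active actions. Hence $m(s,a')\le m(s,a)+1$ for every active $a$ and every $a'$. It follows that active pairs satisfy $n(s,a)\ge m(s,a)\ge\lfloor m(s)/A\rfloor\ge t_k$.

If $t_k=0$, nothing is deleted. Suppose $t_k\ge1$ and all optimal actions are still active. Backward induction using (6) gives $|\widehat Q-Q^*|\le\xi_k$ on active pairs. So no optimal action is deleted, and every remaining action has $Q^*(s,a)\ge V^*(s)-4\xi_k$. By induction on $k$, this holds in every episode.

Summing over layers gives $V^*(s_1)-V^\pi(s_1)\le\min\{H,4H\xi_k\}\le4H\gamma_k$. Exploration adds at most $H\gamma_k$, so the conditional expected regret of episode $k$ is at most $5H\gamma_k$.

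**Step 3: Progress in one episode.** Suppose $\gamma_k\ge H^2\epsilon/\rho$, which implies $\epsilon\le\rho$. Take $\lambda$ from Lemma C.1. The layer-$h$ part of $\sum_su(s)d^\lambda(s)$ is at most $\max_{\nu'}J^{\nu'}(g)$, since one can follow $\lambda$ before layer $h$ and $\pi$ from then on. Averaging Lemma C.1 over $s\sim u$ therefore gives
$$\rho^2/C\le J^\pi(g)+\gamma_k\max_{\nu'}J^{\nu'}(g).$$
The maximum is attained by a deterministic policy. Lemma B.1(b) with $M=1$, the choice of $\nu$, and Lemma B.1(b,c) in the other direction give
$$\max_{\nu'}J^{\nu'}(g)\le3\widehat J^\nu(g)+6HL\widehat J^\nu(w^2)\le9J^\nu(g)+72H^3L^2J^\nu(w^2).$$
Since $\pi$ is executed with probability at least $1/2$, we obtain
$$\rho^2/C\le9\,\mathbb E_k[X_k]+72H^3L^2\,\mathbb E_k[Y_k].\tag{8}$$

**Step 4: All states progress together.** Let $\Phi=\sum_s2^{-m(s)}$. Initially $\Phi=N$, and episode $j$ multiplies it by $1-X_j/2$. At the start of episode $k$ we have $\Phi\ge2^{-A(t_k+1)}$, so
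$$\sum_{j<k}X_j\le2\ell+2A(t_k+1).\tag{9}$$
The sequence $\gamma_k$ is nonincreasing. So if $\gamma_k\ge H^2\epsilon/\rho$, then (8) holds in all earlier episodes. Summing it over those episodes and using (7), (9) and $\rho^2/C\le1$ gives
$$k\rho^2/C\le36At_k+F,\qquad F=300H^3L^2NA\ell.$$
If also $k\ge2FC/\rho^2$, then $t_k\ge k\rho^2/(72AC)$, and hence $\gamma_k\le(H^2/\rho)\sqrt{72\ell AC/k}$. In all other episodes, either $\gamma_k<H^2\epsilon/\rho$, or $k<2FC/\rho^2$ and $\gamma_k\le1/2$. Therefore
$$\sum_{k=1}^K\gamma_k\le\frac{H^2}{\rho}\Big(K\epsilon+17\sqrt{\ell ACK}\Big)+\frac{FC}{\rho^2}.$$
Multiplying by $5H$ and adding 1 for the failure event proves the first claim.

Letting $\epsilon\downarrow\epsilon_K$, as in Appendix B, bounds the regret by $\widetilde{\mathcal O}(H^3/\rho+S^3H^5\epsilon_K/\rho^2)\,K\epsilon_K$. The second claim follows from Theorem 5.5. ∎

## D Proofs of Results in Lower Bounds

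### D.1 Proof of Theorem 5.5

We show that a learner with small regret produces a mixture better than Definition 5.2 allows.

Fix $\epsilon\in(0,1]$ with $K\epsilon^2\le A\,C(\epsilon)$, and let $\pi$ attain the outer maximum in $C(\epsilon)$. Put
$$\beta=\frac1{32\sqrt H},\qquad\mathcal X=\{s:\bar q^\pi(s)\ge\epsilon\}.$$
Let $b(s)=\beta\epsilon/\bar q^\pi(s)\le1/32$ on $\mathcal X$, and $b(s)=0$ elsewhere. Suppose, for a contradiction, that some learner has expected regret below $\beta K\epsilon/4$ for every reward model.

**Step 1: Rewards that enforce $\pi$.** Fix a layer $h$ and a map $\phi$ from $\mathcal S_h$ to actions. Define rewards as follows.

- Before layer $h$, the reward is $\mathbf 1\{a=\pi(s)\}$.
- In layer $h$, it is Bernoulli with mean $\frac12-b(s)\mathbf 1\{a\ne\phi(s)\}$.
- After layer $h$, it is zero.

Following $\pi$ and then $\phi$ earns the largest possible expected reward, $h-\frac12$, under every kernel. So every policy $\nu$ satisfies
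$$V^*(s_1)-V^\nu(s_1)=\max_{P\in\mathcal U(P^o)}\mathbb E_{\nu,P}\Big[\sum_{i<h}\mathbf 1\{a_i\ne\pi(s_i)\}+b(s_h)\mathbf 1\{a_h\ne\phi(s_h)\}\Big].$$
Let $\nu_{[h]}$ follow $\nu$ before layer $h$ and $\pi$ from then on. The first term gives
$$V^*(s_1)-V^\nu(s_1)\ge D(\pi,\nu_{[h]}).\tag{10}$$

Next fix $s\in\mathcal X\cap\mathcal S_h$ and a kernel attaining $\bar q^\pi(s)$. By the coupling in Lemma A.1, under this kernel the probability that $\nu$ departs before layer $h$, plus the probability that it visits $s$, is at least $\bar q^\pi(s)$. A departure costs 1. A visit costs $b(s)(1-\nu(\phi(s)\mid s))\le1$ in expectation. Hence
$$V^*(s_1)-V^\nu(s_1)\ge\beta\epsilon\big(1-\nu(\phi(s)\mid s)\big).\tag{11}$$

Now draw $\phi$ uniformly at random. By (11) and the assumed regret bound,
$$\frac1K\sum_{k=1}^K\mathbb E\big[\pi^k(\phi(s)\mid s)\big]>\frac34\qquad\text{for every }s\in\mathcal X\cap\mathcal S_h.\tag{12}$$

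**Step 2: Each exposed state must be visited often.** Fix such a state $s$. Let $Z$ be its total number of visits, and let $m=A/(128\,b(s)^2)$. We claim that $\mathbb E[Z]>m/8$. Suppose not, so that $\mathbb P(Z>m)\le1/8$.

Consider the following modified experiments. In each, the coordinates of $\phi$ other than $\phi(s)$ remain uniform.

- Under $\mathbb P_0$, all actions at $s$ have mean $\frac12-b(s)$.
- Under $\mathbb P_a$, the same holds, except that action $a$ has mean $\frac12$ during the first $\lfloor m\rfloor$ visits to $s$.

Let $T_a$ count the plays of $a$ during those visits, so that $\sum_aT_a\le m$. The chain rule and Lemma F.1(d) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4b(s)^2\,\mathbb E_{\mathbb P_0}[T_a]$. By the Pinsker and Jensen inequalities, for every $k$,
$$\frac1A\sum_a\mathbb E_{\mathbb P_a}[\pi^k(a\mid s)]\le\frac1A+\sqrt{\frac{2b(s)^2m}{A}}\le\frac12+\frac18.$$
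The true experiment with $\phi(s)=a$ can be coupled with $\mathbb P_a$ so that they agree whenever $Z\le m$. Therefore $\mathbb E[\pi^k(\phi(s)\mid s)]\le\frac58+\frac18$ for every $k$. This contradicts (12) and proves the claim.

**Step 3: Extracting a mixture.** Let $\mu_h$ be the law of $\pi^k_{[h]}$ when $k$ is uniform on $\{1,\dots,K\}$ and $\phi$ is uniform. By (10), $D(\pi,\mu_h)\le\epsilon$. Visits to layer $h$ depend only on earlier actions, so for every $s\in\mathcal X\cap\mathcal S_h$,
$$d^{\mu_h}(s)=\frac{\mathbb E[Z]}K>\frac{A}{1024\,b(s)^2K}=\frac{HA\,\bar q^\pi(s)^2}{K\epsilon^2}.$$
Let $\mu=\frac1H\sum_h\mu_h$. Then $D(\pi,\mu)\le\epsilon$, and $\bar q^\pi(s)^2/d^\mu(s)<K\epsilon^2/A$ for all $s\in\mathcal X$. By the choice of $\pi$, this gives $C(\epsilon)<K\epsilon^2/A$, a contradiction.

Thus $R_K^*\ge\beta K\epsilon/4$. Taking the supremum over $\epsilon$ completes the proof. ∎

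### D.2 Proof of Proposition 5.13

Let $\mathcal S_2=\{x,y\}$. At $s_1$, action 1 leads to $y$, and action 2 leads to a uniformly random state. Corollary 5.9 gives $R_K^*=\widetilde\Theta(K^{2/3})$.

For $0<b\le1/64$, define a reward model $r^b$. At $s_1$, action 1 pays 1 and action 2 pays 0. State $y$ always pays $1/2$. At $x$, both actions pay a Bernoulli reward with mean $\frac12+b$. The worst-case kernel sends all mass to $y$, so $C_{vr}\le2$. The expected regret equals the expected number of plays of action 2 at $s_1$.

**Part 1.** Put $b=1/(64\sqrt m)$. Under $r^b$, the learner visits $x$ at most $m$ times in expectation. Some action $a$ has $\mathbb E[\bar p]\ge1/2$, where $\bar p=\frac1K\sum_k\pi^k(a\mid x)$.

Obtain a second reward model by lowering the mean of $(x,a)$ to $\frac12-7b$. By the chain rule and Lemma F.1(d), the KL divergence from the first interaction law to the second is at most
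$$\frac{m(8b)^2}{1/4-49b^2}\le\frac18.$$
Pinsker's inequality gives $\mathbb E[\bar p]\ge1/4$ under the second model.

In that model $V^*(s_1)=3/2$. The adversary can make the next state uniform after either action. So a policy that plays $a$ at $x$ with probability $p$ has robust value at most $\frac32+\frac12(b-8bp)$. The expected regret is therefore at least $Kb/2=K/(128\sqrt m)$.

**Part 2.** Under any $r^b$, ORBIT's optimistic value of $y$ is at least $1/2$. Its optimistic value of action 1 at $s_1$ is therefore at least $5/4$. After $n\ge1$ plays of action 2, its optimistic value of that action is at most 1 plus the bonus, which is $\mathcal O(\sqrt{\log(K/\delta)/n})+1/K$.

For $K\ge8$, it thus plays action 2 only $\mathcal O(\log(K/\delta))$ times. The proof of Part 1 used the regret bound only for $r^b$, so it applies with $m=\mathcal O(\log(K/\delta))$. ∎

## E Proofs of the Corollaries

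**Corollary 5.6.** A learner that knows $\mathcal E$ can run Algorithm 1 with the constant map $p\mapsto\mathcal U_{s,a}(P^o_{s,a})$. This changes neither the robust values nor $C$, and Assumption 3.1 then holds with $\kappa=1$. Both claims follow from Theorems 5.4 and 5.5. ∎

**Corollary 5.8.** If the condition holds, Proposition 5.3 gives $C(\epsilon)\le N(SAH)^c\epsilon^{-c-1}$. Hence $\epsilon_K\le((SAH)^{c+1}/K)^{1/(c+3)}$. Theorem 5.4 gives efficient learnability with any positive $\alpha<1/(c+3)$.

Conversely, suppose the family is efficiently learnable. Let $q=\bar q^\pi(s)>0$, and take $K=\lceil(256\sqrt H(SAH)^a/q)^{1/\alpha}\rceil$. Theorem 5.5 gives $\epsilon_K\le q/2$. Together with Proposition 5.3, this yields
$$Kq^2>A\,C(q)\ge Aq^2/\bar d(s).$$
So $\bar d(s)>1/K$. Since $SAH/q\ge2$, we have $K\le(SAH/q)^c$ for a constant $c$ depending only on $a$ and $\alpha$. ∎

**Corollary 5.9.** Apply Proposition 5.3. In the first case $C$ is bounded. In the second, $C(\epsilon)=\infty$ for small $\epsilon$. In the third, some pair has $\bar q^\pi(s)>0=d^\pi(s)$ and every exposed state is reachable, so $C(\epsilon)=\Theta(1/\epsilon)$. Thus $\epsilon_K$ has order $K^{-1/2}$, $1$ and $K^{-1/3}$, respectively, and Corollary 5.6 applies. ∎

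**Corollary 5.12.** Recall that $\rho\le\bar q^\pi\le1$. If some state is unreachable, then $C(\rho)=\infty$, so $\epsilon_K\ge\rho$ and Theorem 5.5 applies. Otherwise $C$ is finite and $\epsilon_K\to0$. By Theorems 5.5 and 5.11, it then suffices to estimate $C(\epsilon)$ for small $\epsilon$.

If $d_{\min}>0$, Proposition 5.3 gives $\rho^2/(2d_{\min})\le C(\epsilon)\le1/d_{\min}$.

If $d_{\min}=0$, then $1\le\tau<\infty$. Apply Lemma C.1 to the policy attaining $\tau$ and to the states it misses. This gives $C(\epsilon)\ge\rho^3\tau/(H\epsilon)$.

For the upper bound, fix $\pi$ and take $\mu=(1-\epsilon)\pi+\epsilon\lambda$, where $\lambda$ is the minimizer for $\pi$ in the definition of $\tau$. States missed by $\pi$ have ratio at most $\tau/\epsilon$, and the other ratios stay bounded as $\epsilon\to0$. Hence $C(\epsilon)\le\tau/\epsilon$ for small $\epsilon$.

Substituting these estimates into the definition of $\epsilon_K$ gives the two rates. ∎

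## F Auxiliary Lemmas

**Lemma F.1 (Standard inequalities).** In (a)–(c), empirical quantities are formed from $n$ i.i.d. samples, and $x>0$.

(a) (Hoeffding.) For samples in $[0,1]$, the empirical mean differs from the true mean by more than $x$ with probability at most $2e^{-2nx^2}$.

(b) (Cover and Thomas, 2006, Theorem 11.2.1.) For a distribution $p$ on at most $S$ points, $\mathbb P(\mathrm{KL}(\widehat p\|p)>x)\le(n+1)^Se^{-nx}$. Also, $\mathrm{Hel}^2\le\mathrm{KL}$.

(c) (Massart, 1990.) For real-valued samples, the empirical and true distribution functions differ somewhere by more than $x$ with probability at most $2e^{-2nx^2}$.

(d) $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$.

**Lemma F.2.** Let $Z_j\in[0,1]$ be adapted to a filtration, and let $\mathbb E_j$ condition on the past before step $j$. With probability at least $1-e^{-\ell}$, for all $k$,
$$\sum_{j\le k}\mathbb E_j[Z_j]\le2\sum_{j\le k}Z_j+2\ell.$$

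*Proof.* On $[0,1]$ we have $e^{-z}\le1-z/2$. Hence $\exp\big(\sum_{j\le k}(\mathbb E_j[Z_j]/2-Z_j)\big)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. ∎
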